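\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aave}{A^{\mathrm{ave}}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Universal Bound on the Age-Delay Tradeoff in Preemptive Single Server Systems with I.I.D. Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) depends only on the freshest delivered packet, whereas packet delay counts every packet. We bound how far the two can conflict at a preemptive-resume single server whose service times are i.i.d. and independent of the generation times. For every generation process, every service time distribution, and any two scheduling policies, we construct one policy that combines them. It meets every age threshold with at least $1-\eps$ times the probability of the first policy, and its mean delay is at most $1+162/\eps$ times that of the second. The order $1/\eps$ is optimal in the worst case, already among stable D/G/1 queues. Bringing the average age within a factor $1+\eps$ of its minimum costs a factor $O(\eps^{-2})$ in mean delay, and some D/G/1 queues require $\Omega(\eps^{-1/3})$. No such bound holds for arbitrary inputs. For inputs known in advance, with service times in $[1,P]$, the worst-case delay factor needed to approximate the average age within an integer factor $k$ lies between $1+(P-1)/k$ and $1+(P+2)/k$.
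\end{abstract}

\section{Introduction}
\label{sec:intro}

Many systems need both the latest state of a source and the complete record of its updates. The first need is measured by the age of information (AoI)~\cite{kaul}, and the second by packet delay. A scheduler that pursues fresh packets leaves stale ones waiting, often partly served. A scheduler that pursues delay may ignore fresh packets for a long time. In this work, we ask how much mean delay one can be forced to pay for near-optimal freshness.

Talak and Modiano~\cite{tm1,tm2} formulated the age-delay tradeoff and asked whether the two metrics can be minimized together. Their designer chooses the service time distribution as well as the schedule. They showed that approaching the minimum age forces the second moment of the service time, and hence the delay variance, to diverge. They also state that the mean delay diverges. That step uses the Pollaczek--Khinchine formula, which does not cover preemptive-resume service: in the M/G/1 queue, last come first serve with preemption (LCFSp) has mean delay $1/(\mu-\lambda)$ for every service time distribution~\cite{kelly}. We study the case in which the distribution is given, as it is for a fixed channel, and only the schedule can be chosen.

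Earlier guarantees for this case need special distributions. Bedewy, Sun, and Shroff~\cite{bedewy} proved that, for exponential service, LCFSp is delay optimal and minimizes age in the stochastic order. For new-better-than-used service, they showed that non-preemptive LCFS is within an additive gap of the minimum average age, and is delay optimal among non-preemptive policies. Liu et al.~\cite{liu} observed in simulations that delay-efficient policies often have low age. Competitive policies for arbitrary inputs~\cite{saurav} and optimized preemption rules for general service times~\cite{li,moltafet} address age, but not the delay of all packets. We know of no earlier bound on the tradeoff that holds for all generation processes and all service time distributions. One obstacle is that neither the age optimal nor the delay optimal policy is known at this generality.

We prove such a bound, for preemptive-resume service and i.i.d. service times, without identifying either policy. We show that \emph{any} policy can be followed on all but an expected fraction $\eps$ of the packets, while the mean delay stays within a factor $O(1/\eps)$ of that of \emph{any other} policy. No packet is dropped, the server is not made faster, and individual service times need not be known. The result needs no assumption on moments, load, or stationarity. It yields a worst-case tradeoff of exact order $1/\eps$ between the age distribution and the mean delay. For the average age it yields a worst-case tradeoff between the orders $\eps^{-1/3}$ and $\eps^{-2}$, a gap that we do not close.

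Some of the ingredients have a history. The fair sojourn protocol~\cite{fsp} simulates processor sharing and finishes each job no later than the simulation does. Running two schedulers in parallel at reduced rates is a standard device for total completion time~\cite{purohit}, although in a queue the reduced rates can destroy stability. Giving up on a small fraction of the jobs, in place of adding speed, is the idea of the rejection model~\cite{choudhury}. Here those jobs must still be served, and their delays count in full.

Section~\ref{sec:model} gives the model and the tradeoff problems. Section~\ref{sec:main} proves the universal bound. Section~\ref{sec:lower} gives two cases in which the tradeoff is large, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

Packets are generated at times $0\le t_1\le t_2\le\cdots$ and enter an initially empty single server queue. The generation times may be deterministic or random, with finitely many in each bounded interval. The service times $S_i\in[0,\infty)$ are i.i.d. copies of $S\sim F_S$, independent of the generation times. The distribution $F_S$ is known to the designer.

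Service is preemptive-resume, and the server may idle or be shared. A \emph{schedule} specifies the service $x_i(t)\le S_i$ received by packet $i$ up to time $t$. Each $x_i$ is non-decreasing and vanishes on $[0,t_i]$, and $\sum_i x_i$ is $1$-Lipschitz. Packet $i$ is delivered at the first time $t_i'\ge t_i$ with $x_i(t_i')=S_i$.

A \emph{policy} maps the generation times, the service times, and an independent random seed to a schedule. We require two properties, for every $t$.
\begin{itemize}
\item \emph{Causality:} the schedule on $[0,t]$ does not depend on packets generated after $t$.
\item \emph{Blindness:} the schedule on $[0,t]$ is unchanged if the service times of packets $i$ that are undelivered at $t$ are replaced by other values exceeding $x_i(t)$.
\end{itemize}
Blindness expresses the assumption of~\cite{tm1} that individual service times are unknown. A policy that is only required to be causal is called \emph{size-aware}.

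\subsection{Delay and Age of Information}

Let $N(t)$ be the number of packets generated but not delivered by time $t$. The expected delay accumulated up to time $T$ under policy $\pi$ is
\begin{equation}
L(T,\pi)=\EX{\int_0^T N(t)\,dt}=\mathbb{E}\Big[\sum_{t_i\le T}\big(\min\{t_i',T\}-t_i\big)\Big].
\end{equation}
Let $U(t)$ be the largest generation time among the packets delivered by $t$, or $0$ if there are none. The age is $A(t)=t-U(t)$. When packets are generated at long-run rate $\lambda$, the mean delay and the average age are
\begin{equation}
D(\pi)=\limsup_{T\to\infty}\frac{L(T,\pi)}{\lambda T},\qquad
\Aave(\pi)=\limsup_{T\to\infty}\frac1T\,\EX{\int_0^T A(t)\,dt}.
\end{equation}
By Little's law, $D(\pi)$ is the usual per-packet mean delay in steady state. We write $A^\pi(t)$ when the policy needs to be named.

\subsection{Age-Delay Tradeoff Problems}

Let $D_{\min}=\inf_\pi D(\pi)$ and $A_{\min}=\inf_\pi \Aave(\pi)$. The first problem is that of~\cite{tm1}, with $F_S$ held fixed:
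\begin{equation}
\cT(\mathrm{AoI})=\inf\{D(\pi):\ \Aave(\pi)\le \mathrm{AoI}\}.
\end{equation}
The second constrains the whole age distribution, in the spirit of the stochastic ordering used in~\cite{bedewy}. For a reference policy $\sigma$, let
\begin{equation}\label{eq:Tsigma}
\cT_\sigma(\eps)=\inf\big\{D(\pi):\ \pr{A^\pi(t)\le d}\ge(1-\eps)\pr{A^\sigma(t)\le d}\ \text{for all } t,d\ge0\big\}.
\end{equation}
In both problems, the cost of freshness is the ratio to $D_{\min}$.

\section{A Universal Bound on the Age-Delay Tradeoff}
\label{sec:main}

Our main result combines the freshness of one policy with the mean delay of another.

\begin{framed}
\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\sigma$ and $\pi$ be any two policies and let $\eps\in(0,1)$. There is a policy $\pi^*$ for which the following hold, conditionally on the generation times and hence also unconditionally.
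\begin{enumerate}
\item[(a)] For every $T$, $\ L(T,\pi^*)\le(1+162/\eps)\,L(T,\pi)$.
\item[(b)] For every time $t$ and every set $I$ of packets determined by the generation times, the probability that some packet of $I$ is delivered by $t$ under $\pi^*$ is at least $1-\eps$ times that probability under $\sigma$.
\item[(c)] For every $T$,
\[
\EX{\int_0^T A^{\pi^*}(t)\,dt}\le\frac{1+\sqrt\eps}{1-\sqrt\eps}\ \EX{\int_0^T A^{\sigma}(t)\,dt}.
\]
\end{enumerate}
\end{theorem}
\end{framed}

Part (b) covers more than the age of a single source. With $I=\{i\}$, it says that every packet meets every deadline with nearly the probability it has under $\sigma$. If the generation process carries source labels, it applies to the age distributions of all sources at once.

We first construct $\pi^*$, and then bound its delay and its age. The generation times are held fixed throughout the proof.

\subsection{Construction of the Policy}

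The policy $\pi^*$ follows $\sigma$ on each packet only up to a random cap on its service. The caps must be exceeded rarely. They must also save an amount of work comparable to the largest mean residual work of a packet, once service times are truncated at a level $s$.

\begin{framed}
\begin{lemma}\label{lem:cap}
There are constants $\eta\in(\eps/6,\eps/3]$ and $0\le h\le s$, and a random cap $c\in[0,s]$ independent of $S$, with the following properties. Writing $\hat S=\min\{S,s\}$, $g=\min\{S,c\}$, and $m=\mathbb{E}[\hat S]$,
\begin{enumerate}
\item[(i)] $\pr{S>c}\le\eps$;
\item[(ii)] $\mathbf{P}[\hat S-g\ge h]\ge\eta$ and $\pr{S\ge s}\ge\eta$;
\item[(iii)] $m\le2h$, and $\mathbb{E}[(\hat S-x)^+]\le4h\,\pr{S>x}$ for all $x\ge0$.
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:cap}.
\end{IEEEproof}

In particular,
\begin{equation}\label{eq:m}
\eta h\le\eta s\le m\le 2h .
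\end{equation}
Draw i.i.d. caps $c_i$, and put $\hat S_i=\min\{S_i,s\}$ and $g_i=\min\{S_i,c_i\}$. Call packet $i$ \emph{protected} if $S_i\le c_i$. The policy maintains two simulations.

The \emph{reference run} applies $\sigma$ to modified service times $\tilde S_i$. For a protected packet, $\tilde S_i=S_i$. Otherwise $\tilde S_i$ is an independent draw from $F_S$ conditioned to exceed $c_i$ (or any value above $c_i$, if that event is null). Given $c_i$, the law of $\tilde S_i$ is $F_S$. The reference run therefore has the law of a true run of $\sigma$. Denote its schedule by $\tilde x_i$, and let
\[
f_i(t)=\min\{\tilde x_i(t),g_i\}.
\]

The \emph{delay run} applies $\pi$ to the true service times, and its schedule is denoted by $x_i$. The policy $\pi^*$ supplies the service $f_i$ on time, and uses all remaining capacity to replay the delay run. Work that has already been done is skipped in the replay. To make this precise, let
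\[
\Phi(t,v)=\sum_i\max\{f_i(t),x_i(v)\}.
\]
Call $v\in[0,t]$ \emph{admissible at $t$} if $\Phi(t,v)\le\Phi(u,u)+t-u$ for all $u\in[0,v]$. Let $\tau(t)$ be the largest admissible value, which is the point that the replay has reached. The schedule of $\pi^*$ is
\begin{equation}\label{eq:policy}
x_i^*(t)=\max\{f_i(t),\,x_i(\tau(t))\}.
\end{equation}

\begin{framed}
\begin{lemma}\label{lem:feasible}
Equation~\eqref{eq:policy} defines a causal and blind policy. It delivers each protected packet no later than the reference run does. Moreover, for every $t$,
\begin{equation}\label{eq:lag}
t-\tau(t)\le\sum_{t_i\le t}\big(g_i-x_i(\tau(t))\big)^+ .
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:feasible}.
\end{IEEEproof}

\subsection{Packet Delay}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
If $h=0$, then $s=0$ by~\eqref{eq:m}. All $g_i$ vanish, and~\eqref{eq:lag} gives $\pi^*=\pi$. So assume $h>0$.

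In this proof, $N(t)$ and $t_j'$ refer to the delay run, and $L=L(T,\pi)$. Sums over $j$ are over packets with $t_j\le T$. Put $y_j=\min\{t_j',T\}-t_j$, so that $\sum_j\EX{y_j}=L$. Define the truncated workload of the delay run at time $t$, and as found by packet $j$:
\[
W(t)=\sum_{t_i\le t}\big(\hat S_i-x_i(t)\big)^+,\qquad
W_j=\sum_{i<j}\big(\hat S_i-x_i(t_j)\big)^+ .
\]

\textbf{1. Two sample path inequalities:}
Suppose that packet $j$ is undelivered under $\pi^*$ at a time $t\in[t_j,T]$. Write $\tau=\tau(t)$ and $J=\{i\ge j: t_i\le t\}$. Since $x_j(\tau)<S_j$, we have
\begin{equation}\label{eq:y}
\sum_{i\in J}x_i(\tau)\le(\tau-t_j)^+\le y_j .
\end{equation}
The delay run does at most $t-\tau$ work during $[\tau,t]$. Combining this with~\eqref{eq:lag} gives
\[
\sum_{t_i\le t}\big(x_i(t)-\max\{g_i,x_i(\tau)\}\big)\le0 .
\]
Every summand is at least $-(\hat S_i-x_i(t))^+$, because $g_i\le\hat S_i$ and $x_i(\tau)\le x_i(t)$. Every summand is also at least $\hat S_i-g_i-x_i(\tau)-(\hat S_i-x_i(t))^+$. Use the second bound for $i\in J$ and the first for $i\notin J$. With~\eqref{eq:y}, this yields
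\begin{equation}\label{eq:one}
\sum_{i\in J}(\hat S_i-g_i)\le W(t)+y_j .
\end{equation}
Next, the terms with $i<j$ in~\eqref{eq:lag} add up to at most $W_j+(t_j-\tau)^+$, and each other term is at most $g_i$. Adding $\tau-t_j$ to both sides of~\eqref{eq:lag}, we obtain
\begin{equation}\label{eq:two}
t-t_j\le y_j+W_j+\sum_{i\in J}g_i .
\end{equation}

\textbf{2. Comparing the two sums:}
By Lemma~\ref{lem:cap}(ii), and with auxiliary coin flips, we can define Bernoulli variables $B_i$ of mean exactly $\eta$ such that $hB_i\le\hat S_i-g_i$ and the pairs $(g_i,B_i)$ are i.i.d. Let
\[
Z_j=\sup_{n\ge0}\ \sum_{i=j}^{j+n-1}\Big(g_i+m-\frac{3m}{\eta}B_i\Big).
\]
The increments have mean at most $-m$. By~\eqref{eq:m}, their variance is at most
\[
\EX{g^2}+9m^2/\eta\le sm+9m^2/\eta\le10m^2/\eta .
\]
Kingman's inequality~\cite{kingman} states that a random walk started at $0$, whose i.i.d. increments $X$ have negative mean, has expected supremum at most $\mathrm{Var}(X)/(2|\EX{X}|)$. Hence
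\begin{equation}\label{eq:Z}
\EX{Z_j}\le5m/\eta .
\end{equation}
The set $J$ consists of consecutive indices starting at $j$. So~\eqref{eq:one} gives
\[
\sum_{i\in J}g_i+m|J|\le Z_j+\frac{3m}{\eta h}\big(W(t)+y_j\big).
\]
If $|J|\ge3W(t)/(\eta h)$, then this inequality, \eqref{eq:two}, and $m\le2h$ imply
\begin{equation}\label{eq:young}
t-t_j\le(1+6/\eta)\,y_j+W_j+Z_j .
\end{equation}
At a given time $t$, different packets $j$ have different values of $|J|\ge1$. Therefore all but at most $3W(t)/(\eta h)$ of the packets present under $\pi^*$ satisfy~\eqref{eq:young}. Integrating over $t\in[0,T]$,
\begin{equation}\label{eq:four}
L(T,\pi^*)\le\frac{3}{\eta h}\int_0^T\EX{W(t)}dt+\Big(1+\frac6\eta\Big)L
+\sum_j\EX{\min\{W_j,T-t_j\}}+\sum_j\EX{\min\{Z_j,T-t_j\}} .
\end{equation}

\textbf{3. Bounding the remaining terms:}
Take a packet $i$ with $t_i\le t$, and fix all inputs of the delay run except $S_i$. Let $\xi$ be the service that the packet receives by $t$ when $S_i=t+1$. By blindness, it is undelivered at $t$ exactly when $S_i>\xi$, and then $x_i(t)=\xi$. Lemma~\ref{lem:cap}(iii) now gives $\EX{W(t)}\le4h\,\EX{N(t)}$, and so
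\begin{equation}\label{eq:W}
\int_0^T\EX{W(t)}dt\le4hL .
\end{equation}

For the third term in~\eqref{eq:four}, consider $\Psi(t)=\int_0^{W(t)}\min\{y,T-t\}\,dy$. It is zero before the first arrival and at time $T$. Between arrivals, $W$ decreases at rate at most $1$. Thus $\Psi$ decreases at rate at most
\[
\min\{W(t),T-t\}+(W(t)-(T-t))^+=W(t).
\]
Taking simultaneous arrivals in index order, packet $j$ raises $\Psi$ by at least $\hat S_j\min\{W_j,T-t_j\}$. It follows that
\[
\sum_j\hat S_j\min\{W_j,T-t_j\}\le\int_0^TW(t)\,dt .
\]
By causality and continuity of the schedule, $W_j$ is independent of $\hat S_j$. The third term is therefore at most $4hL/m\le4L/\eta$.

For the fourth term, let $z=T-t_j$. We have $\EX{\min\{S,z\}}\ge\eta z$ if $z\le s$, and $\EX{\min\{S,z\}}\ge m$ if $z\ge s$. Since $y_j\ge\min\{S_j,z\}$, \eqref{eq:Z} gives
\[
\EX{\min\{Z_j,z\}}\le\frac5\eta\min\{m,\eta z\}\le\frac5\eta\,\EX{y_j}.
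\]
Substituting these bounds in~\eqref{eq:four},
\[
L(T,\pi^*)\le\Big(1+\frac{12+6+4+5}{\eta}\Big)L\le\Big(1+\frac{162}{\eps}\Big)L .
\]
\end{IEEEproof}

The mechanism is visible in~\eqref{eq:one}:

\emph{Unprotected packets leave work undone that the delay-efficient policy must also face. The replay can fall far behind only by accumulating a large amount of such work, and then the delay-efficient policy has a large backlog of its own.}

\subsection{Age of Information}

Protection is not independent of the reference run, because long packets are more likely to be unprotected. The next lemma shows that a blind policy cannot bias its early deliveries towards them.

\begin{framed}
\begin{lemma}\label{lem:bias}
Fix a time $t$ and sets of packets $I\subseteq I'$. In the reference run, let $H$ be the event that the earliest delivery time in $I'$ is at most $t$ and is attained by a packet of $I$. Let $\zeta\le\infty$ be the earliest delivery time of a protected packet of $I$. For $n\ge1$, let $E_n$ be the event that at least $n$ packets of $I$ are delivered strictly before $\zeta$. Then
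\[
\pr{H\cap E_n}\le\eps^n\,\pr{H}.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
We may assume that packets are unprotected with positive probability. The variables $\tilde S_i$ and $c_i$ are independent, and packet $i$ is unprotected exactly when $\tilde S_i>c_i$. Given $\tilde S_i=x$, this has probability $\pr{c<x}$, which is non-decreasing in $x$. So the law $G$ of $\tilde S_i$ given that $i$ is unprotected stochastically dominates its law given that $i$ is protected.

Independently for each $i\in I$, define $S_i^+$ as follows. If $i$ is unprotected, let $S_i^+=\tilde S_i$. If $i$ is protected, use a monotone coupling to obtain $S_i^+\ge\tilde S_i$ with conditional law $G$. Then $S_i^+$ is independent of whether $i$ is protected.

Define the \emph{inflated run} by replacing $\tilde S_i$ with $S_i^+$ for all $i\in I$, keeping the seed of $\sigma$. This run is independent of the protection indicators of $I$. Only protected packets of $I$ have been changed, and they have not become shorter. By causality and blindness, the two runs have the same deliveries strictly before $\zeta$.

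Let $H^+$ be the event $H$ for the inflated run. We claim that $H^+\subseteq H$. Suppose $H^+$ holds, with earliest delivery time $\theta\le t$. If $\theta<\zeta$, the two runs agree up to $\theta$, so $H$ holds. If $\zeta\le\theta$, the reference run delivers nothing from $I'$ before $\zeta$ and delivers a packet of $I$ at $\zeta$. Again $H$ holds.

On $H\cap E_n$, the earliest delivery from $I'$ precedes $\zeta$, so $H^+$ holds. Also, the first $n$ packets of $I$ delivered in the inflated run, with ties broken by index, are delivered before $\zeta$ and are thus unprotected. Given the inflated run, this has probability at most $\eps^n$ by Lemma~\ref{lem:cap}(i). Hence $\pr{H\cap E_n}\le\eps^n\pr{H^+}\le\eps^n\pr{H}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b) and (c)]

\textbf{1. Delivery probabilities:}
Take $I'=I$ in Lemma~\ref{lem:bias}. If $H$ holds and $\pi^*$ delivers no packet of $I$ by $t$, then $\zeta>t$ by Lemma~\ref{lem:feasible}, and so $E_1$ holds. This has probability at most $\eps\pr{H}$, which proves (b).

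\textbf{2. Average age:}
Let $\tilde U,\tilde A$ refer to the reference run and $U^*,A^*$ to $\pi^*$. Let $d_1<\dots<d_M$ be the jump times of $\tilde U$ in $[0,T]$, and set $d_{M+1}=T$. Put
\[
u_0=0,\qquad u_k=\tilde U(d_k),\qquad w_k=u_k-u_{k-1},\qquad \ell_k=d_{k+1}-d_k,
\]
with $\ell_k=0$ for $k>M$. Since $u_k\le d_k$, we have $\tilde A(t)\ge t-u_{k-1}$ on $[u_{k-1},u_k)$ and $\tilde A(t)\ge t-d_k$ on $[d_k,d_{k+1})$. Therefore
\begin{equation}\label{eq:squares}
\sum_kw_k^2\le2\int_0^T\tilde A(t)\,dt,\qquad \sum_k\ell_k^2\le2\int_0^T\tilde A(t)\,dt .
\end{equation}

For $0\le v<u$, apply Lemma~\ref{lem:bias} with $t=T$, $I=\{i:t_i>u\}$, and $I'=\{i:t_i>v\}$. Denote its events by $H(v,u)$ and $E_n(u)$. The event $H(v,u)$ says that $v$ and $u$ lie in the same interval $[u_{k-1},u_k)$. Let $w_{k,n}$ be the Lebesgue measure of the set of $u\in[u_{k-1},u_k)$ for which $E_n(u)$ holds. Then
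\begin{equation}\label{eq:wkn}
\mathbb{E}\Big[\sum_kw_{k,n}^2\Big]\le2\iint_{0\le v<u}\pr{H(v,u)\cap E_n(u)}dv\,du\le\eps^n\,\mathbb{E}\Big[\sum_kw_k^2\Big].
\end{equation}

Before $d_1$ we have $A^*(t)\le t=\tilde A(t)$. For $t\in[d_l,d_{l+1})$, the difference $A^*(t)-\tilde A(t)$ is at most the measure of $\{u\in[0,u_l):U^*(t)\le u\}$. Take such a $u$, lying in $[u_{k-1},u_k)$. By time $t$, the reference run has delivered at least $l-k+1$ packets generated after $u$. It has delivered no protected packet generated after $u$, since $U^*(t)\le u$. So $E_{l-k+1}(u)$ holds. Integrating over $t$,
\begin{equation}\label{eq:loss}
\int_0^T\big(A^*(t)-\tilde A(t)\big)dt\le\sum_{n\ge1}\sum_kw_{k,n}\,\ell_{k+n-1}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:squares}, and~\eqref{eq:wkn}, the $n$th term has expectation at most $2\eps^{n/2}\,\mathbb{E}[\int_0^T\tilde A(t)\,dt]$. Summing over $n$ proves (c).
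\end{IEEEproof}

\subsection{The Tradeoff Curves}

Both tradeoff functions can now be bounded, uniformly over all systems.

\begin{framed}
\begin{theorem}\label{thm:curves}
In the model of Section~\ref{sec:model}, let $\eps\in(0,1)$. For every reference policy $\sigma$,
\begin{equation}\label{eq:c1}
\cT_\sigma(\eps)\le\big(1+162/\eps\big)D_{\min}.
\end{equation}
If $0<A_{\min}<\infty$, then also
\begin{equation}\label{eq:c2}
\cT\big((1+\eps)A_{\min}\big)\le\big(1+162\,(1+2/\eps)^2\big)D_{\min}.
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
The event $A(t)\le d$ is certain if $t\le d$. Otherwise it says that some packet with $t_i\ge t-d$ is delivered by $t$. So~\eqref{eq:c1} follows from Theorem~\ref{thm:main}(a) and (b), on taking the infimum over $\pi$.

For~\eqref{eq:c2}, take $0<\delta<\eps$ and a policy $\sigma$ with $(1+\delta)\Aave(\sigma)\le(1+\eps)A_{\min}$. Apply Theorem~\ref{thm:main} with parameter $(\delta/(2+\delta))^2$, for which the factor in (c) is $1+\delta$. Then take the infimum over $\pi$ and let $\delta\uparrow\eps$.
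\end{IEEEproof}

When service times are revealed at generation, protection can be made independent of the reference run. This improves the exponent for the average age.

\begin{framed}
\begin{theorem}\label{thm:aware}
If $\sigma$, $\pi$, and $\pi^*$ may be size-aware, then Theorem~\ref{thm:main} holds with the factors $1+12/\eps$ in (a) and $(1+\eps)/(1-\eps)$ in (c). With all infima taken over size-aware policies, the factor in~\eqref{eq:c2} becomes $13+24/\eps$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Write $S_i=F_S^{-1}(V_i)$ with $V_i$ uniform on $(0,1)$, drawn from its conditional law given $S_i$. Call packet $i$ protected if $V_i<1-\eps$. For a protected packet, let $g_i=S_i$ and $\tilde S_i=F_S^{-1}(V_i/(1-\eps))\ge S_i$. Otherwise let $g_i=0$ and draw $\tilde S_i$ afresh from $F_S$. The $\tilde S_i$ are i.i.d. with law $F_S$, and are independent of the protection indicators. Define $\pi^*$ by~\eqref{eq:policy}. Apart from blindness, which is no longer needed, Lemma~\ref{lem:feasible} holds with the same proof.

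For (a), take $\eta=\eps$ and $h=s=F_S^{-1}(1-\eps)$, and let $B_i$ indicate that $i$ is unprotected. Then $\hat S_i-g_i=hB_i$, $\pr{S\ge s}\ge\eta$, and $\eta h\le m\le h$. Also $W(t)\le hN(t)$, so~\eqref{eq:W} holds with $hL$ in place of $4hL$. The proof of Theorem~\ref{thm:main}(a) goes through with the constants $12,6,4,5$ replaced by $3,3,1,5$.

The event $E_n$ requires the first $n$ delivered packets of $I$ to be unprotected. Given the reference run, this now has probability at most $\eps^n$. That proves (b), and shows that $w_{k,n}$ has conditional mean at most $\eps^nw_k$. Then~\eqref{eq:loss} and~\eqref{eq:squares} give the factor $1+2\sum_{n\ge1}\eps^n$ in (c). The last claim follows as in Theorem~\ref{thm:curves}, with parameter $\delta/(2+\delta)$.
\end{IEEEproof}

\section{Special Cases of Large Tradeoff}
\label{sec:lower}

We now show that the factors in Theorem~\ref{thm:curves} must diverge as $\eps\to0$, and that no bound of this kind holds for arbitrary service times.

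\subsection{Periodic Generation}

Heavy tails play no role in the following lower bounds. The service times are bounded, and the loss comes from packets that are abandoned when almost finished.

\begin{framed}
\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for every sufficiently small $\eps>0$:
\begin{enumerate}
\item[(a)] some stable D/G/1 queue has $\cT_{\mathrm{LCFSp}}(\eps)\ge c_0\,\eps^{-1}D_{\min}$;
\item[(b)] some stable D/G/1 queue has $\cT((1+\eps)A_{\min})\ge c_0\,\eps^{-1/3}D_{\min}$.
\end{enumerate}
The queues depend on $\eps$, have three-point service time distributions, and satisfy $D_{\min}\le3$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $t_n=n$ for $n\ge1$. Take $0<r\le1/4$ and $0<a\le1/2$, and let
\[
\pr{S=1+r}=a,\qquad \pr{S=0}=z=2ar,\qquad \pr{S=1}=b=1-a-z\ge\tfrac14 .
\]
Then $\EX{S}=1-ar<1$ and $\mathrm{Var}(S)\le z+ar^2$. By Kingman's inequality, the mean waiting time under first come first serve (FCFS) is at most $1+r/2$. So $D_{\min}\le3$.

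Fix any policy, and call $[n,n+1)$ slot $n$. Let $e_n=1-x_n(n+1)$ if $S_n>0$, and $e_n=0$ otherwise. Put $Y_n=\min\{e_n/r,1\}$ and $y=\limsup_n\frac1n\sum_{i\le n}\EX{Y_i}$. By blindness and continuity, $Y_n$ is the same whether $S_n=1$ or $S_n=1+r$. Also, $S_{n+1}$ is independent of $(S_n,Y_n)$. Hence
\begin{equation}\label{eq:indep}
\EX{Y_n\ind{S_n=1,\,S_{n+1}>0}}=b\,\EX{Y_n}.
\end{equation}

\textbf{1. Small $y$ forces a large delay:}
Suppose $y+z\le\delta$. Let $\ell=\lfloor1/(4\delta)\rfloor$, and assume $a\ell\ge1$. Call the block of slots $n-\ell+1,\dots,n$ \emph{tight} if all its packets have $S_i>0$ and $\sum_iY_i<1$ over the block. By Markov's inequality, the block fails to be tight with probability at most $\ell z+\sum_i\EX{Y_i}$.

In a tight block, $\sum_ie_i<r$. So each of its packets receives less than $1+r$ service by the end of the block. Let $\Lambda\sim\mathrm{Binomial}(\ell,a)$ count its packets with $S_i=1+r$. Throughout slot $n$, we then have $N(t)\ge\Lambda\,\ind{\text{tight}}$. Moreover, $\EX{\min\{\Lambda,a\ell\}}\ge a\ell-\frac12\sqrt{a\ell}\ge a\ell/2$. Therefore $\EX{N(t)}\ge a\ell\big(\frac12-\ell z-\sum_i\EX{Y_i}\big)$. Averaging over $n$ gives
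\begin{equation}\label{eq:Dlow}
D\ge\frac a4\Big\lfloor\frac1{4\delta}\Big\rfloor .
\end{equation}

\textbf{2. Age distribution:}
Take $a=1/2$ and $r=z=\eps$. Consider the amount of time in slot $n+1$ during which $A(t)\le1+r$. If $S_{n+1}=0$, it equals $1$. If $S_{n+1}>0$, it is the part of $[n+1,n+1+r]$ that follows the delivery of packet $n$. This is $r$ if $S_n=0$, at most $r(1-Y_n)$ if $S_n=1$, and $0$ if $S_n=1+r$. By~\eqref{eq:indep}, its mean is at most
\[
\gamma-rb\,\EX{Y_n},\qquad\text{where }\ \gamma=z+(1-z)(1-a)r\le 3r/2 .
\]
Under LCFSp the mean is exactly $\gamma$. The constraint in~\eqref{eq:Tsigma} thus forces $rb\,\EX{Y_n}\le\eps\gamma$, and so $y\le6\eps$. Now~\eqref{eq:Dlow} with $\delta=7\eps$ proves (a).

\textbf{3. Average age:}
Take $r=\eps^{1/3}$ and $a=r/4$, so that $z=r^2/2$. Let $\omega_n$ be the time in slot $n+1$ during which packet $n$ is undelivered. The integral of the age over that slot is at least $\frac12+(1+\omega_n)\ind{S_{n+1}>0}$.

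Let $R_n$ be the remaining work of packet $n$ at time $n+1$. On $\{S_{n+1}>0\}$,
\begin{equation}\label{eq:pot}
\omega_n+(1-r)Y_{n+1}\ge\min\{R_n/r,1\}=\ind{S_n=1+r}+Y_n\ind{S_n=1}.
\end{equation}
This is clear if $\omega_n=1$. Otherwise packet $n$ is delivered before slot $n+1$ ends, so $\omega_n\ge R_n$ and $e_{n+1}\ge R_n$, which again gives~\eqref{eq:pot}. Take expectations, use~\eqref{eq:indep}, and average over $n$. Since $b-(1-r)=r-a-z\ge r/2$, every policy satisfies
\begin{equation}\label{eq:Alow}
\Aave\ge A_0+ry/2,\qquad\text{where }\ A_0=\tfrac12+(1-z)(1+a).
\end{equation}

To bound $A_{\min}$, let the state $j$ at time $n$ be the number of consecutive undelivered packets immediately preceding packet $n$. Consider the following policy in a slot with $S_n>0$. If $j\le1$, serve packet $n$ throughout. If $j=2$, finish packet $n-1$ and do not serve packet $n$. In a slot with $S_n=0$, serve older packets, which does not affect the age.

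State $2$ is entered only when packet $n-1$ has exactly $r$ work left, so the state is a Markov chain on $\{0,1,2\}$. Its stationary probabilities satisfy $p_2=ap_1$ and
\[
p_1=ap_0+(1-z)p_2\le a(1-p_1)+ap_1=a .
\]
A slot with $S_n>0$ has age integral $\frac32+j$ if $j\le1$, and $\frac32+2r$ if $j=2$. Consequently $A_{\min}\le A_0+2ra^2\le2$.

By~\eqref{eq:Alow}, any policy with $\Aave\le(1+\eps)A_{\min}$ has $ry/2\le r^3/8+2r^3$. So $y+z\le5r^2$, and~\eqref{eq:Dlow} with $\delta=5r^2$ proves (b).
\end{IEEEproof}

\subsection{Arbitrary Service Times}

Suppose now that the generation times and service times are arbitrary, and are known in advance. Long packets may then be the fresh ones exactly when short packets fill the server. The tradeoff grows with the range of the service times, and we can determine it almost exactly. Randomized schedules are allowed, and costs are expectations.

\begin{framed}
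\begin{theorem}\label{thm:arbitrary}
Consider deterministic inputs, known in advance, with service times in $[1,P]$ and a finite horizon $T$.
\begin{enumerate}
\item[(a)] For every input, any schedules $\sigma$ and $\pi$, and every integer $k\ge1$, some schedule has age integral at most $k$ times that of $\sigma$, and accumulated delay at most $1+(P+2)/k$ times that of $\pi$.
\item[(b)] For all $\alpha\ge1$ and $\delta>0$, there is an input and a horizon for which every schedule within a factor $\alpha$ of the minimum age integral has accumulated delay at least $1+(P-1)/\alpha-\delta$ times the minimum.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
\textbf{1. Upper bound:}
Define $d_l,w_l,\ell_l$ for $\sigma$ as in~\eqref{eq:squares}, and choose for each $l$ a freshest packet delivered at $d_l$. Mark every $k$th of these packets, with a uniformly random offset. Serve marked packets FCFS with preemptive priority. Serve the others by shortest remaining processing time (SRPT).

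The schedule $\sigma$ delivers the marked packets in order of generation, so FCFS delivers each of them no later. Any $n$ consecutive chosen packets are all unmarked with probability $(1-n/k)^+$. As in~\eqref{eq:loss}, the expected age integral exceeds that of $\sigma$ by at most
\[
\sum_{n=1}^{k-1}\Big(1-\frac nk\Big)\sum_lw_l\,\ell_{l+n-1}\le(k-1)\int_0^TA^\sigma(t)\,dt .
\]

For the delay, fix $t$. Let $J$ be the set of packets that $\pi$ delivers by $t$, and let $\nu$ count the marked packets generated by $t$ that are not in $J$. SRPT minimizes the number of packets present at every time~\cite{schrage}. We apply this on the clock that counts only the capacity left by marked packets. It then suffices to bound $N(t)$ for the rule that gives this capacity, FCFS, to the unmarked packets of $J$.

Suppose this rule has unfinished work of $J$ at $t$, and let $u$ be the start of the current period of having such work. The work of $J$ arriving in $[u,t]$ is at most $t-u$, because $\pi$ completes it. During $[u,t]$ the rule serves $J$, except for a time of at most $P\nu$. Hence at most $P\nu$ work of $J$ remains. At most two packets of $J$ are partly served, so at most $(P+2)\nu$ packets of $J$ remain. Thus $N(t)\le N^\pi(t)+(P+2)\nu$, where $N^\pi$ refers to $\pi$. Since $\EX{\nu}\le N^\pi(t)/k$, part (a) follows.

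\textbf{2. Lower bound:}
Let $n$ be a large integer and $T=n^6+n^7$. During $[0,n^6)$, generate $n^3$ packets of size $1$ at each multiple of $n^3$, and one \emph{long} packet of size $P$ at each multiple of $n^2$. During $[n^6,T)$, generate one packet of size $1$ at each integer time.

Serving the long packets and the packets of the second phase on arrival gives an age integral of at most $(\frac12+o(1))n^8$. Serving only the packets that are not long keeps $N(t)\le n^4+n^3$. This gives an accumulated delay of at most $(1+o(1))n^{11}$.

Now take any schedule, and let $M$ be the number of long packets it delivers by time $n^6$. On $[0,n^6)$, $U(t)$ takes at most $M+n^3$ values. So the age integral is at least $n^{12}/(2(M+n^3))$. If the schedule is within a factor $\alpha$ of the minimum, Jensen's inequality gives $\EX{M}\ge(1-o(1))n^4/\alpha$.

At a time $t\in[n^6,T)$, suppose $M'\ge M$ long packets have been delivered. At least $t$ other packets have been generated, and at most $t-PM'$ of them have been delivered. Hence $N(t)\ge n^4+(P-1)M'$. The accumulated delay is therefore at least $(1+(P-1)/\alpha-o(1))n^{11}$.
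\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

At a preemptive-resume single server with i.i.d. service times, the conflict between freshness and mean delay has a bound that does not depend on the generation process, the service time distribution, or the load. Matching the age distribution of an arbitrary policy, up to a factor $1-\eps$, costs a worst-case factor $\Theta(1/\eps)$ in mean delay. Variability of i.i.d. service times cannot make the cost larger than this. By contrast, service times that are aligned with the generation times can make the cost of a low average age grow linearly in their range.

For the average age under i.i.d. service, we have shown that the worst-case cost is polynomial in $1/\eps$, with an exponent between $1/3$ and $2$. Its exact value, and an extension to several servers, remain open.

\appendices

\section{Choice of the Service Cap}
\label{app:cap}

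\begin{IEEEproof}[Proof of Lemma~\ref{lem:cap}]
Choose the integer $K$ with $\eta=2^{-K}\in(\eps/6,\eps/3]$. For $0\le l\le K$, let
\[
q_l=\inf\{x\ge0:\ \pr{S>x}\le2^{-l}\}.
\]
Then $q_0=0$ and $\pr{S>q_l}\le2^{-l}\le\pr{S\ge q_l}$. Also, $\pr{S>x}>2^{-l}$ for $0\le x<q_l$.

Set $s=q_K$, and let $h=q_{k+1}-q_k$ be the largest of the gaps $q_{l+1}-q_l$, $0\le l<K$. Let $c=q_k$ with probability $p=2^{k+1}\eta\le1$, and $c=s$ otherwise.

For (i), we have $\pr{S>c}\le p\,2^{-k}+\eta=3\eta\le\eps$.

For (ii), if $c=q_k$ and $S\ge q_{k+1}$, then $\hat S-g\ge h$. This event has probability at least $p\,2^{-k-1}=\eta$. The bound $\pr{S\ge s}\ge\eta$ holds because $s=q_K$.

For (iii), note that for $0\le l<K$,
\[
\int_{q_l}^{s}\pr{S>y}dy\le h\sum_{l'\ge l}2^{-l'}=2^{1-l}h .
\]
The case $l=0$ gives $m\le2h$. If $x<s$, then $q_l\le x<q_{l+1}$ for some $l<K$. Hence $\mathbb{E}[(\hat S-x)^+]\le2^{1-l}h\le4h\,\pr{S>x}$. If $x\ge s$, the left side is zero.
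\end{IEEEproof}

\section{Properties of the Policy $\pi^*$}
\label{app:feasible}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:feasible}]

\textbf{1. Feasibility:}
The function $\Phi$ is non-decreasing and $1$-Lipschitz in each argument. So $\Phi(t,v)\le\Phi(u,u)+t-u$ holds automatically for $u\in[v,t]$. It follows that $v\in[0,t]$ is admissible at $t$ exactly when
\[
\Phi(t,v)\le\Gamma(t):=\min_{0\le u\le t}\{\Phi(u,u)+t-u\}.
\]
Since $\Phi(t,0)\le\Gamma(t)\le\Phi(t,t)$, the admissible values form a closed interval $[0,\tau(t)]$, and $\Phi(t,\tau(t))=\Gamma(t)$.

A value admissible at $t$ remains admissible at $t'>t$, because $\Phi(t',v)\le\Phi(t,v)+t'-t$. Thus $\tau$ is non-decreasing, and so is each $x_i^*$. Their sum is $\Gamma$, and $\Gamma(t')\le\Gamma(t)+t'-t$. Each $x_i^*$ is at most $S_i$ and vanishes on $[0,t_i]$. Hence $x^*$ is a schedule. It is causal because both simulations are.

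When the reference run delivers a protected packet $i$, we have $\tilde x_i=\tilde S_i\ge S_i=g_i$. Therefore $x_i^*=S_i$ at that time.

\textbf{2. The lag inequality:}
Write $\tau=\tau(t)$, and let $u$ attain the minimum in $\Gamma(t)$. Then $\Phi(t,u)\le\Phi(u,u)+t-u=\Gamma(t)$, so $u\le\tau$. Therefore
\[
\sum_i\big(f_i(t)-x_i(\tau)\big)^+=\Gamma(t)-\sum_ix_i(\tau)\ge t-u-\sum_i\big(x_i(\tau)-x_i(u)\big)\ge t-\tau .
\]
Since $f_i(t)\le g_i\ind{t_i\le t}$, this proves~\eqref{eq:lag}.

\textbf{3. Blindness:}
The seed of $\pi^*$ consists of the caps, the replacement draws, and the seeds of $\sigma$ and $\pi$. Note that $f_i=\min\{\tilde x_i,c_i\}$. Fix $t$. For some packets with $t_i\le t$, replace $S_i>x_i^*(t)$ by another value $S_i'>x_i^*(t)$.

Consider a changed packet $i$. If $\tilde x_i(t)\ge c_i$, then both $S_i$ and $S_i'$ exceed $c_i$, so $\tilde S_i$ is unchanged. If $\tilde x_i(t)<c_i$, then both the old and the new value of $\tilde S_i$ exceed $\tilde x_i(t)$. As $\sigma$ is blind, the reference run and all the $f_i$ are unchanged on $[0,t]$.

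In the delay run, each of the finitely many changed packets has $x_i(\tau(t))<\min\{S_i,S_i'\}$. If $\tau(t)=t$, the delay run is unchanged on $[0,t]$, as $\pi$ is blind. If $\tau(t)<t$, continuity shows that it is unchanged on $[0,v]$ for some $v\in(\tau(t),t]$. Admissibility of a value depends on the delay run only up to that value, and the admissible values form an interval. So $\tau(t)$ and $x^*(t)$ are unchanged in both cases. The same argument applies at every earlier time, because $x^*$ is non-decreasing.
\end{IEEEproof}

\end{document}
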